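# Rapidly Convergent Diffusions with Given Stationary Distributions, and the Hardness of Their Discretization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a diffusion which converges quickly to a density $\pi$, known up to a constant, can always be turned into a fast sampling algorithm. We show that it cannot, even when the diffusion is reversible and elliptic and has smooth bounded coefficients. For each fixed $k$ we construct such diffusions on the $d$-dimensional torus whose drift and covariance, with their first $k$ derivatives, are bounded by one, and which converge from all starting points in time polynomial in $d$. Any algorithm which samples their stationary distributions to a small fixed weak accuracy needs, in the worst case, at least of order $2^d/\log d$ evaluations of $\pi$ and the coefficients. When these are given by polynomial-time programs, there is no polynomial-time sampler unless NP = RP. The latter conclusion also holds for rapidly convergent Langevin diffusions whose drift is polynomially bounded in mean square. In the other direction, for reversible diffusions with Lipschitz coefficients and a noise matrix of bounded condition number, we show that a Metropolis discretization inherits geometric and subgeometric $L^2$ rates at polynomial cost.

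KEYWORDS: Markov chain Monte Carlo, diffusions, Langevin models, uniform ergodicity, discretization, NP-hardness

AMS Subject Classifications: 60J60, 65C05, 65C30, 68Q17

## 1 Introduction

Many diffusions share a given stationary density $\pi$, and some converge much faster than others. Stramer and Tweedie [19] showed on the real line that a state-dependent noise coefficient can produce exponential convergence, and even convergence uniform in the starting point, where the Langevin diffusion has neither. Since the Euler scheme can destroy such properties [18], they also looked for discretizations which keep them.

The same two steps, choosing a fast diffusion and then discretizing it, underlie much later work in higher dimensions [10]. The first step is now well developed: see [9, 14] for the noise coefficient which maximizes the spectral gap. For the second step there are polynomial bounds when the noise is constant and $\nabla\log\pi$ is Lipschitz [2, 8]. For state-dependent noise the available results need more, such as uniform ellipticity [5], a form of self-concordance [15], or the ability to simulate the driftless process exactly [1, 7].

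One might hope that these extra conditions only reflect the methods of proof, and that smooth coefficients, a known density and fast convergence always yield a fast algorithm. Our main result, Theorem 3.1, shows that this is false. It gives reversible elliptic diffusions on the $d$-dimensional torus which have any prescribed number of derivatives of their coefficients bounded by one, and which converge uniformly in polynomial time, but whose stationary distributions are NP-hard to sample. There is also an unconditional exponential bound on the number of evaluations required. Both statements apply to all algorithms, whether or not these try to follow the paths of the diffusion.

Two further results locate the difficulty. Theorem 6.1 shows that a simple Metropolis chain inherits the $L^2$ rates of a reversible diffusion with Lipschitz coefficients, at a cost polynomial in the condition number of the noise matrix. Theorem 5.1 shows that a bound on the mean square drift cannot replace the Lipschitz condition: under such a bound even the Langevin case is NP-hard.

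Earlier hardness results are of a different kind. The exponential and NP-hardness bounds for sampling in [12, 21] do not come with a rapidly convergent diffusion. Bounds under functional inequalities, as in [23], concern Lipschitz $\nabla\log\pi$, where polynomial algorithms exist from a suitable start. In [11] the Euler scheme converges arbitrarily slowly over a fixed time, for bounded coefficients with unbounded derivatives.

The closest work in spirit is Kawamura's theorem [13] that solving Lipschitz ordinary differential equations to exponential precision is PSPACE-complete. From that subject we take the device of placing a long computation in an exponentially small part of a vector field. The idea of a computation driven by Brownian motion is described by Bennett [4]. What must be added here is a stationary density which can be evaluated without knowing the result of the computation, together with reversibility and convergence from every point.

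## 2 Diffusions and the cost of sampling

The state space is the torus $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, except in Section 6, where we also allow $\mathbb R^d$. The torus is the natural setting for our main result, since on $\mathbb R^d$ bounded coefficients rule out uniform convergence. We write $c,C$ for positive constants which may change from line to line.

Let $\pi$ be a smooth positive probability density, and let $\tilde\pi$ be a constant multiple of it. Let $\sigma$ be a smooth field of invertible matrices, and put $a=\sigma\sigma^{\mathsf T}$. We consider

$$
dX(t)=b(X(t))\,dt+\sigma(X(t))\,dW(t),\qquad b=\tfrac12\,(a\nabla\log\pi+\operatorname{div}a). \tag{1}
$$

For $d=1$ this is the relation between $b$, $\sigma$ and $\pi$ used in [19]. When we specify only $a$, we take $\sigma=a^{1/2}$. The process is reversible with respect to $\pi$, its transition law is denoted by $P^t$, and its Dirichlet form is

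$$
\mathcal D(f)=\tfrac12\int\nabla f\cdot a\nabla f\,d\pi ;
$$

see [3] for these standard facts. We use three quantities.

- The *relaxation time* $\tau$ is the least constant with $\operatorname{Var}_\pi f\le\tau\mathcal D(f)$ for all $f$.
- The *uniform convergence time* $T$ is the least constant with $\sup_x\|P^t(x,\cdot)-\pi\|\le e^{1-t/T}$ for all $t\ge0$. Here $\|\mu-\pi\|=\sup_A|\mu(A)-\pi(A)|$.
- The *anisotropy* is $\kappa=\sup_x\|\sigma(x)\|\,\|\sigma(x)^{-1}\|$.

The first controls the second, by the classical argument of Nash.

**Lemma 2.1** *Suppose that $M^{-1}\le\pi\le M$ and $a\ge M^{-1}I$ on $\mathbb T^d$, where $M\ge2$. Then $T\le1+C\tau d\log(dM)$.*

**Proof** For $0<r\le1$ the kernel of $e^{r\Delta}$ is at most $(C/r)^{d/2}$, and $I-e^{r\Delta}\le-r\Delta$. Hence, for Lebesgue measure,
$$\|f\|_2^2\le(C/r)^{d/2}\|f\|_1^2+r\|\nabla f\|_2^2 .$$
With norms taken under $\pi$ this gives

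$$
\|f\|_2^2\le M^3\big[(C/r)^{d/2}\|f\|_1^2+2r\mathcal D(f)\big].
$$

Let $\|f\|_1=1$, and put $v(t)=\|P^tf\|_2^2$ and $v_0=2M^3C^{d/2}$. While $v\ge v_0$ we may take $r=(v_0/v)^{2/d}$. Since $v'=-2\mathcal D(P^tf)$, this yields $(v^{-2/d})'\ge v_0^{-2/d}/(dM^3)$, and so $v(1)\le v_0(dM^3)^{d/2}$.

The transition density is continuous, so for every $x$ the density of $P^1(x,\cdot)$ has $L^2(\pi)$ norm at most $(dM)^{Cd}$. Therefore $\|P^t(x,\cdot)-\pi\|\le(dM)^{Cd}e^{-(t-1)/\tau}$ for $t\ge1$, and the result follows. □

We next fix the meaning of cost. An *evaluation* at $x$ returns $a$, $b$ and $\log\tilde\pi$ at $x$, with all their derivatives. A *$\delta$-sampler* is a randomized algorithm, which may choose its evaluation points adaptively, whose output law $\mu$ satisfies

$$
|\mu(f)-\pi(f)|\le\delta\quad\text{for all 1-Lipschitz $f$ with $|f|\le1$}. \tag{2}
$$

This is a weak requirement. It follows from accuracy $\delta/2$ in total variation, or $\delta$ in Wasserstein distance.

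A diffusion is *explicitly given* if a program computes $a$, $b$, $\log\tilde\pi$ and their derivatives up to a fixed order, at rational points and to $p$ binary places. Its running time must be bounded by a fixed polynomial in $d$, $p$, and the lengths of the program and the point. A *polynomial-time* sampler receives this program, and runs in time polynomial in $d$ and the length of the program.

Both of our hardness results come from the next lemma. In it a *test* of $z'\in\{\pm1\}^m$ means asking whether $z'=z$.

**Lemma 2.2** *Fix $\delta>0$. For each $m\ge5$ consider a family of diffusions (1) on $\mathbb T^d$, $d\le2m$, indexed by $z\in\{\pm1\}^m$. Suppose that*

*(i) an evaluation can be carried out, without other knowledge of $z$, using at most $q$ tests; and for derivatives of fixed order this takes polynomial time in the sense above;*

*(ii) there are functions $f_1,\dots,f_m$ as in (2), independent of $z$ and computable in polynomial time, with $z_i\,\pi_z(f_i)\ge2\delta$.*

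*Then every $\delta$-sampler for the family makes at least $c_\delta2^m/(q\log m)$ evaluations in the worst case. If there is a polynomial-time $\delta$-sampler for all explicitly given members of these families, then* NP = RP.

**Proof** Run the sampler $C\delta^{-2}\log m$ times and take the signs of the averages of the $f_i$. By Hoeffding's inequality this recovers $z$ with probability at least $1/2$.

Now suppose that a procedure makes at most $N$ tests, and fix its random input. The run in which all answers are negative names at most $N$ strings and one output. The procedure can succeed only if $z$ is one of these. For uniformly distributed $z$ its success probability is therefore at most $(N+1)2^{-m}$, which proves the first claim.

Next let $\Phi$ be a Boolean formula in $m$ variables with exactly one satisfying assignment $z$. A test of $z'$ is an evaluation of $\Phi(z')$. By (i) we can thus write down, from $\Phi$ alone, a program for the diffusion indexed by $z$. A polynomial-time sampler would then find $z$, and this implies NP = RP by the theorem of Valiant and Vazirani [22]. □

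## 3 Smooth diffusions with no fast discretization

We can now state the main result.

**Theorem 3.1** *There is an absolute constant $\delta>0$ with the following property. Fix $k\ge1$. Then there is a constant $C_k$, and for each $d\ge6$ a finite family of diffusions (1) on $\mathbb T^d$, such that*

*(i) the entries of $b$ with their partial derivatives up to order $k$, and the entries of $a$ with their partial derivatives up to order $k+1$, are at most $1$ in absolute value;*

*(ii) $\tau\le d^{C_k}$ and $T\le d^{C_k}$;*

*(iii) $\sup\log\pi-\inf\log\pi\le C_kd^2$ and $\kappa\le d^{C_k}\,2^{(k+1)(k+2)d/2}$;*

*(iv) every $\delta$-sampler for the family makes at least $c\,2^d/\log d$ evaluations in the worst case.*

*Moreover, unless* NP = RP*, there is no polynomial-time $\delta$-sampler for the explicitly given diffusions which satisfy (i)–(iii).*

The proof occupies this section and the next, and we first describe the idea.

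One coordinate $u$ moves like a Brownian motion across an interval cut into $2^m$ pieces, one for each candidate string. Before $u$ reaches this interval, the other coordinates $y$ are contracted by an exponential factor. On the piece belonging to $z$ they are translated in the direction $z$, by so little that the coefficients remain smooth. They are then expanded again, and $z$ can be read off.

The stationary density must not reveal whether the translation has yet taken place. We therefore use two parallel strands of mass. The translation moves one strand from $0$ to $4z$ and the other from $-4z$ to $0$. Outside the piece belonging to $z$ there is thus always a strand at $0$, and the other strand is seen only from points whose signs already spell $\pm z$.

**The construction.** Put $m=d-1$ and fix $z\in\{\pm1\}^m$. We work on the torus of side $24$, and rescale at the end. Its points are $(u,y)$ with $u\in[-12,12]$ and $y\in[-12,12]^m$. In this section and the next, constants may depend on $k$ unless we call them absolute.

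Let $\Lambda$ be the smooth step function which is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and equals $e^{-1/t}/(e^{-1/t}+e^{-1/(1-t)})$ in between. Put $H(t)=t\Lambda(t)$. Each derivative of $H$ of positive order is bounded, and

$$
H(t)=0\ \ (t\le0),\qquad e^{-1}\max(1,e^t)\le e^{H(t)}\le\max(1,e^t). \tag{3}
$$

Define

$$
n=(k+2)m\log2,\qquad\alpha=m^2+mn,\qquad\eta=e^{-(k+1)n},
$$

$$
\theta(u)=\Lambda(2-|u|),\qquad s(u)=e^{-n\theta(u)},\qquad\gamma(u)=\alpha-(\alpha-m)\Lambda(|u|-4),
$$

$$
\chi_r(y)=\prod_{i=1}^m\Lambda(r+1-|y_i|),\qquad R(\zeta)=\sum_{i=1}^m\Lambda\big(m(|\zeta_i|-1)\big).
$$

The scale $s$ equals $e^{-n}$ for $|u|\le1$ and $1$ for $|u|\ge2$. The function $\gamma$ equals $\alpha$ for $|u|\le4$ and $m$ for $|u|\ge5$. Note that $R(\zeta)<1$ forces $|\zeta|_\infty<1+1/m$.

Cut $[-1,1)$ into $2^m$ equal half-open intervals, labelled by $\{\pm1\}^m$ in lexicographic order. Let $u_z$ be the left end of the interval labelled $z$, and put $K(u)=\Lambda(2^{m-1}(u-u_z))$.

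We define a vector field $V$ and a background density $\rho$ by

$$
V=\Big(1,\ \frac{s'(u)}{s(u)}\chi_9(y)\,y+4e^{-n}K'(u)\,z\Big),\qquad
\log\rho=mn\big[1-(1-\theta(u))\chi_9(y)\big],
$$

and write $Vf=V\cdot\nabla f$. We have $1\le\rho\le e^{mn}$ everywhere, and $\rho=s^{-m}$ on the *core* $\{|y|_\infty\le9\}$. Put

$$
\zeta_+=y/s(u)-4K(u)z,\qquad\zeta_-=\zeta_++4z .
$$

Since $K'$ vanishes unless $s=e^{-n}$, we find that

$$
V\zeta_\pm=0\quad\text{and}\quad\rho\,du\,dy=du\,d\zeta_\pm\qquad\text{on the core}. \tag{4}
$$

The target is $\tilde\pi=\rho e^\Psi$, where

$$
\Psi=H\big(\alpha-\alpha R(\zeta_+)\big)+H\big(\alpha-\alpha R(\zeta_-)\big),\qquad|u|\le3, \tag{5}
$$

$$
\Psi=H\big(\alpha-\gamma(u)R(y)-\log\rho\big)+H\big(\alpha-\alpha R(y-4z\operatorname{sgn}u)-\alpha\Lambda(|u|-3)\big),\qquad|u|\ge2. \tag{6}
$$

These formulae agree for $2\le|u|\le3$. Indeed, there the pair $\zeta_\pm$ consists of $y$ and $y-4z\operatorname{sgn}u$, and $\log\rho=0$ whenever $R(y)<1$. The two terms of (5) have disjoint supports inside $\{|y|_\infty<6\}$. The second term of (6) vanishes if $|u|\ge4$ or $|y|_\infty\ge6$. Hence $\tilde\pi$ is smooth and periodic, and

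$$
1\le\tilde\pi\le e^{mn+\alpha}. \tag{7}
$$

Finally we take

$$
a=VV^{\mathsf T}+(\nu^2+\eta)I,\qquad\nu=1-\Lambda(3-|u|)\chi_6(y), \tag{8}
$$

and define $b$ by (1). The function $\nu$ vanishes when $|u|\le2$ and $|y|_\infty\le6$. It equals $1$ on

$$
U=\{|u|\ge3\}\cup\{|y|_\infty\ge7\}.
$$

It is convenient to compare $\tilde\pi$ with a sum. Define the strands

$$
w_\pm=s^{-m}\exp\big(\alpha-\gamma(u)R(\zeta_\pm)-\alpha\Lambda(\pm u-3)\big)
$$

on the sets

$$
\{-12\le\pm u\le-4\}\ \cup\ \{-4<\pm u\le4,\ |\zeta_\pm|_\infty\le1+1/m\},
$$

and put $w_\pm=0$ elsewhere. Up to a null set these two sets are disjoint. With $w=w_++w_-$, formulae (5) and (6) say that $\Psi=H(\log(w/\rho))$ almost everywhere, where $H(-\infty)=0$. By (3),

$$
\frac{\rho+w}{2e}\le\tilde\pi\le\rho+w. \tag{9}
$$

Since $m\ge5$ we have $\int\rho\le24^{m+1}e^{mn}\le e^\alpha$. Since $\gamma\ge m$ we have $\int w\le32e^\alpha(2+2/m+24e^{-m})^m$. Therefore, with an absolute constant,

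$$
\int\tilde\pi\le C\,2^me^\alpha. \tag{10}
$$

**Proposition 3.2** *The entries of $a$ with their derivatives up to order $k+1$, and those of $b$ with their derivatives up to order $k$, are bounded by $m^{C}$.*

**Proof** Derivatives of any fixed order of $\theta$, $\gamma$, $\chi_r$, $R$, $\nu$, $\log\rho$ and $s'/s=-n\theta'$ are polynomially bounded. Derivatives of $K'$ up to order $k+1$ are at most $C2^{(k+2)m}=Ce^n$, and in $V$ they are multiplied by $e^{-n}$. This deals with $V$, with $a$ and with $\operatorname{div}a$.

It remains to consider

$$
a\nabla\Psi=(V\Psi)\,V+\nu^2\nabla\Psi+\eta\nabla\Psi .
$$

For $|u|\ge2$, formula (6) shows that derivatives of $\Psi$ of any fixed order are polynomially bounded.

For $|u|\le2$ we have $V\Psi=0$, by (4) and (5). We also have $\nu\nabla\Psi=0$, since $\Psi$ is supported in $\{|y|_\infty<6\}$. On that support $|y|_\infty/s\le6$, so the derivatives of $\zeta_\pm$, and hence of $\Psi$, of order $j\le k+1$ are at most $m^Ce^{jn}$. The choice of $\eta$ now bounds the last term. □

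**Proposition 3.3** *After rescaling to the unit torus, the family satisfies the conditions of Lemma 2.2 with $q=3$ and an absolute constant $\delta$.*

**Proof** Given $(u,y)$, test the two strings $\pm(\operatorname{sgn}y_i)_i$, with any convention at zero. If $u\in[-1,1)$, test also the label of the interval containing $u$. If a test succeeds then $z$ is known and we use the formulae above.

Suppose that all tests fail. Then $K(u)$ is $0$ or $1$ and all its derivatives vanish at $u$, so the term of $V$ involving $z$ contributes nothing. Whichever value $K$ takes, one of $\zeta_\pm$ equals $y/s$ and the other equals $y/s\pm4z$ for some sign. The latter enters $\Psi$ or its derivatives only when its maximum norm is at most $1+1/m$. That would give $\operatorname{sgn}y=\pm z$, which has been excluded. The evaluation is therefore obtained by omitting every term involving $z$.

All the functions concerned are built from $\Lambda$, exponentials and arithmetic, and have values and derivatives of fixed order at most $\exp(m^C)$. They can thus be computed to $p$ places in polynomial time. This proves (i).

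For (ii), let $S$ be the sine wave of period $1$ and maximal slope $1$. Put

$$
f_i(u,y)=c_0\operatorname{sgn}(u)\,\Lambda\big(1-\big|2|u|-5\big|\big)\,S(y_i/24),
$$

where the absolute constant $c_0$ makes $f_i$ admissible in (2) after rescaling. This function is supported in $2\le|u|\le3$, where

$$
\tilde\pi=\rho\,e^{H(\alpha-\alpha R(y))}+\Big[e^{H(\alpha-\alpha R(y-4z\operatorname{sgn}u))}-1\Big].
$$

The first term is even in $y_i$, and contributes nothing to $\pi(f_i)$. The second is non-negative, is supported where $z_iy_i\operatorname{sgn}u\in[2,6]$, and has integral in $y$ at least $2^m(e^\alpha-1)$. By (10), $z_i\pi(f_i)$ is at least an absolute positive constant. □

## 4 Uniform convergence of the diffusions

We now show that the diffusion (8) is fast. We must treat the background as well as the strands, since the process may start anywhere. All the estimates reduce to one dimension.

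**Lemma 4.1** *Let $J\subset I$ be bounded intervals. Let $\omega\ge0$ satisfy $\omega(t)\le A\,\omega(t')$ whenever $t\in I$ and $t'$ lies in the convex hull of $\{t\}\cup J$. Then for smooth $g$,*

$$
\int_Ig^2\omega\le\frac{2A|I|}{|J|}\int_Jg^2\omega+2A|I|^2\int_I(g')^2\omega .
$$

**Proof** For $t'\in J$ we have $g(t)^2\le2g(t')^2+2|I|\int(g')^2$, the integral being over that convex hull. Multiply by $\omega(t)$, use the hypothesis, average over $t'$, and integrate over $t$. □

**Proposition 4.2** *The diffusion (8) has relaxation time at most $Cm^2$.*

**Proof** Let $G=\{|u|\ge5\}$, which is the product of an arc and the whole range of $y$. On $G$ we have $w=e^{\alpha-mR(y)}$. Since $R\le m$,

$$
\rho\le w\quad\text{on }G. \tag{11}
$$

Given a smooth $f$, let $g$ be $f$ minus its mean under the restriction of $w$ to $G$. Put

$$
\mathcal E=\int\big[(Vg)^2+1_U|\nabla g|^2\big](\rho+w).
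$$

By (8) and (9) it is enough to prove that $\int g^2(\rho+w)\le Cm^2\mathcal E$. We do this in five steps.

*Step 1: the set $G$.* Here $w$ is a product measure, uniform in $u$. Each factor in $y_i$ is constant on $[-1,1]$ and non-increasing in $|y_i|$. By Lemma 4.1 with $J=[-1,1]$, and the Poincaré inequality on $J$, each factor has Poincaré constant at most $C$. Poincaré inequalities tensorize [3, Proposition 4.3.1], and $G\subset U$. Hence

$$
\int_Gg^2w\le C\mathcal E. \tag{12}
$$

*Step 2: the strands.* On the support of $w_+$ use the coordinates $(u,\zeta_+)$. In them $V=\partial_u$: this is (4) when $u>-4$, and is immediate when $u\le-4$. The measure $w_+\,du\,dy$ becomes

$$
\exp\big(\alpha-\gamma(u)R(\zeta_+)-\alpha\Lambda(u-3)\big)\,du\,d\zeta_+ .
$$

For fixed $\zeta_+$ the variable $u$ ranges over $[-12,4]$ or over $[-12,-4]$. The weight is non-increasing in $u$, and is constant on $J=[-12,-5]$. Lemma 4.1 and (12) give $\int g^2w_+\le C\mathcal E$. The same argument with $u$ reversed treats $w_-$.

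*Step 3: the outer background.* On $O=\{|y|_\infty\ge10\}\subset U$ the density $\rho$ is constant. Apply Lemma 4.1 in the variable $u$, with $y$ fixed and $J=[5,12]$. By (11) and (12), $\int_Og^2\rho\le C\mathcal E$.

*Step 4: the rest of $U$.* Write $y=r\phi$ with $|\phi|_\infty=1$. Then $dy$ is $r^{m-1}dr$ times surface measure on the boundary of the cube $[-1,1]^m$. Fix $(u,\phi)$, and let $r$ range over $[0,11]$ if $|u|\ge3$, and over $[7,11]$ otherwise. These segments lie in $U$ and cover $U\setminus O$.

The weight $r^{m-1}\rho(u,r\phi)$ is non-decreasing in $r$, because $\chi_9(r\phi)$ is non-increasing. On $J=[11-1/m,11]$ it varies by a factor of at most $2$, and the corresponding points lie in $O$. Also $|\partial_rg|^2\le m|\nabla g|^2$. Lemma 4.1 and Step 3 give

$$
\int_Ug^2\rho\le Cm\,\mathcal E. \tag{13}
$$

*Step 5: the complement of $U$.* Start an integral curve of $V$ at each point $(-1,y)$ with $|y|_\infty\le15/2$. Run it until $u=4$ or $|y|_\infty=9$, whichever comes first. These curves are disjoint and lie in the core. By (4) they are lines of constant $\zeta_+$, along which the measure $\rho\,du\,dy$ has constant weight.

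While $|u|\le1$, a curve moves in $y$ by at most $4e^{-n}\le1/2$ in maximum norm. For $u\ge1$ the quantity $|y|_\infty$ is proportional to $s(u)$, so it is non-decreasing, with logarithmic derivative at most $Cn$. It follows that the curves cover $\{-1\le u<3,\ |y|_\infty<7\}$.

It also follows that each curve ends with a $u$-interval $J$ of length at least $c/n$ on which it lies in $U$. We take $J=[3,4]$ if the curve reaches $u=4$, and otherwise the final part on which $8\le|y|_\infty\le9$.

Curves run backwards from $u=1$ cover the rest of $U^c$ in the same way. Lemma 4.1 and (13) now give

$$
\int_{U^c}g^2\rho\le Cn\int_Ug^2\rho+C\int(Vg)^2\rho\le Cm^2\mathcal E .
$$

Adding the estimates completes the proof. □

**Proof of Theorem 3.1** Rescale to the unit torus, which changes the bounds only by constant factors. By (7) and (8), Lemma 2.1 applies with $\log M\le Cm^2$. With Proposition 4.2 it gives $T\le Cm^5$.

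Now multiply $a$, and hence $b$, by $d^{-C}$ for a suitable integer $C$. By Proposition 3.2 this achieves (i). It multiplies $\tau$ and $T$ by $d^C$, which gives (ii), and it leaves $\pi$ and $\kappa$ unchanged. Part (iii) follows from (7) and the bound $\kappa^2\le(\sup|V|^2+2)/\eta$. The remaining assertions follow from Proposition 3.3 and Lemma 2.2. □

**Remark** A good initial distribution does not help. The normalized restriction of $w$ to $G$ is at most $C\pi$, by (9) and (10), and it does not depend on $z$. The lower bounds therefore remain valid when the sampler is given free draws from it.

## 5 The Langevin case

When $\sigma=I$ there is no anisotropy to exploit. Hardness nevertheless returns if the drift is controlled only in mean square. The construction uses the fact that Brownian motion can quickly find a set of very small volume if that set is divided finely enough, as in the crushed ice problem [17].

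**Theorem 5.1** *There are absolute constants $\delta>0$ and $C$ such that, unless* NP = RP*, there is no polynomial-time $\delta$-sampler for the explicitly given diffusions (1) on $\mathbb T^d$ with*

$$
\sigma=I,\qquad\int|b|^2d\pi\le Cd^2,\qquad T\le Cd^5 .
$$

**Proof** Put $d=n=2m$, and split the coordinates into two blocks of size $m$, numbered $0$ and $1$. Let $\beta$ be the function of period $1$ equal to $8\Lambda(1-|8t-2|)$ on $[0,1]$. It has mean $1$, is at most $8$, and is supported in $[1/8,3/8]$ modulo $1$. Since it is smooth and non-negative, $(\beta')^2\le C\beta$.

*The target.* We build a sequence of product probability densities, starting from $\mu_0=1$ and changing one factor at a time. To *write level $j$* means to replace, for $i=1,\dots,m$ in turn, the factor $1$ in the $i$th coordinate of block $j\bmod2$ by $t\mapsto\beta(z_i2^jt)$. To *erase* the level means to undo these changes, again one at a time.

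First write level $n$. This gives $\mu_0,\dots,\mu_m$, and for these indices we put $j(l)=n$. Then, for $j=n-1,\dots,0$, write level $j$ and erase level $j+1$. For the $2m$ densities produced in this stage put $j(l)=j$. The last index is $\ell=m+2mn$. Define

$$
\tilde\pi=1+\sum_{l=m+1}^{\ell}4^{-j(l)}\mu_l .
$$

Its integral lies between $2m$ and $3m$, and $1\le\tilde\pi\le e^{Cm}$. The omitted terms have sum at most $16^{-m}\sum_{l\le m}8^l\le1$, so

$$
\sum_{l=0}^{\ell}4^{-j(l)}\mu_l\le\tilde\pi. \tag{14}
$$

*The drift.* Only levels at most $j(l)+1$ occur in $\mu_l$, so $\int|\nabla\mu_l|^2/\mu_l\le Cm4^{j(l)}$. By the Cauchy–Schwarz inequality, $\int|\nabla\tilde\pi|^2/\tilde\pi\le Cm\ell$. Dividing by $\int\tilde\pi$ gives $\int|b|^2d\pi\le Cm^2$.

*The rate.* Let $g$ be smooth with Lebesgue mean zero, and write $\|g\|_\mu$ for its $L^2(\mu)$ norm. Two consecutive densities have, in one order or the other, the form $\mu$ and $\mu'=\mu\,\beta(\pm2^jx_i)$, where $\mu$ does not depend on $x_i$. The function $\beta(\pm2^jt)-1$ has a periodic primitive bounded by $2^{-j}$. Integration by parts gives

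$$
\big|\,\|g\|_{\mu'}^2-\|g\|_\mu^2\big|\le2^{1-j}\|g\|_\mu\|\nabla g\|_\mu,
\quad\text{and so}\quad
\big|\,\|g\|_{\mu'}-\|g\|_\mu\big|\le2^{1-j}\|\nabla g\|_\mu .
$$

If $\mu=\mu_l$ then $j(l)\le j+1$, and each $\mu_l$ plays the role of $\mu$ at most twice. Summing these bounds gives

$$
\max_l\|g\|_{\mu_l}\le\|g\|_{\mu_0}+8\sum_{l=0}^\ell2^{-j(l)}\|\nabla g\|_{\mu_l}
\le C\Big(\ell\int|\nabla g|^2\tilde\pi\Big)^{1/2}.
$$

The last step uses the Poincaré inequality for Lebesgue measure, the Cauchy–Schwarz inequality and (14). Since $\int g^2\tilde\pi\le3m\max_l\|g\|_{\mu_l}^2$, we obtain $\tau\le Cm^3$. Lemma 2.1 then gives $T\le Cm^5$.

*The reduction.* Every $\mu_l$ with $l>m$ contains a completely written level $j$. If $x$ lies in the support of $\mu_l$, then $z$ is determined by the $(j+1)$th binary digits of the coordinates of $x$ in block $j\bmod2$. An evaluation can therefore be made by testing the $n+1$ strings obtained in this way. If all tests fail, $\tilde\pi=1$ near $x$.

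Finally let $f_i$ be the sine wave $S$ in the $i$th coordinate of block $0$. Its mean under $\mu_l$ is zero unless that coordinate carries level $0$, since all the other possible factors have period $1/2$. If it does carry level $0$ then $z_i\mu_l(f_i)\ge c$. This happens for at least $m$ terms of weight $1$, so $z_i\pi(f_i)\ge c/3$, and Lemma 2.2 applies. □

## 6 Geometric and subgeometric convergence of a discretized chain

We turn to conditions under which the rate can be inherited. Let $\varphi_a$ be the $N(0,a)$ density, and define a chain $Q_h$ as follows. With probability $1/2$ it stays at $x$. Otherwise it draws a standard normal $Z$, sets $v=\sigma(x)Z$ and $y=x+\sqrt h\,v$, and moves to $y$ with probability

$$
A(x,Z)=\min\Big(1,\frac{\pi(y)\varphi_{a(y)}(v)}{\pi(x)\varphi_{a(x)}(v)}\Big). \tag{15}
$$

This is a lazy form of the position-dependent random walk Metropolis algorithm [16], whose use as an integrator for (1) is studied in [6]. It is reversible with respect to $\pi$, is a positive operator, and needs one new evaluation per step.

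Spectral gaps for constant $\sigma$ are given in [2]. The transfer of Poincaré inequalities from diffusions to chains is the subject of [24], where position-dependent proposals are raised as an extension.

**Theorem 6.1** *Consider (1) on $\mathbb R^d$ or $\mathbb T^d$. Suppose that $\sigma$ is $L$-Lipschitz in operator norm, that $b$ is $L^2$-Lipschitz, and that $\kappa<\infty$. There is an absolute $c>0$ such that, for $0<h\le c/(\kappa^2L^2d^3)$ and all $f\in L^2(\pi)$,*

$$
\langle f,(I-Q_h)f\rangle_\pi\ \ge\ c\,\langle f,(I-P^h)f\rangle_\pi. \tag{16}
$$

*Consequently:*

*(i) if $\tau<\infty$ and $\mu\le M\pi$, then $\|\mu Q_h^N-\pi\|\le\sqrt M\exp\big(-cN\min(1,h/\tau)\big)$;*

*(ii) if $r(t)=\sup_{0\le f\le1}\operatorname{Var}_\pi(P^tf)$, then $\operatorname{Var}_\pi(Q_h^Nf)\le r(t)+e^{-cNh/t}$ for all $t\ge h$ and $0\le f\le1$.*

**Proof** It suffices to prove (16) for $0\le f\le1$. Put

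$$
\varepsilon=\kappa L\sqrt h,\qquad\xi(x)=\sqrt h\,\sigma(x)^{-1}b(x),\qquad D(x)=\mathsf E\big[A(x,Z)(f(y)-f(x))^2\big].
$$

The left side of (16) equals $\frac14\int D\,d\pi$. We shall construct a smoothed version $F$ of $f$ which is controlled pointwise by $D$.

*Step 1: acceptance.* For a vector $e$ put $\Gamma_e=\sigma^{-1}(\partial_{\sigma e}a)\sigma^{-\mathsf T}$. Then $\|\Gamma_e\|\le2\kappa L|e|$, and $\sigma^{-1}\operatorname{div}a=\sum_i\Gamma_{e_i}e_i$ for the standard basis $(e_i)$.

Let $y_t=x+t\sqrt h\,v$ and $Z_t=\sigma(y_t)^{-1}v$. By (1), the logarithm of the ratio in (15) is

$$
\sqrt h\int_0^1\Big[Z_t\cdot\sigma^{-1}(2b-\operatorname{div}a)+\tfrac12Z_t\cdot\Gamma_{Z_t}Z_t-\tfrac12\operatorname{tr}\Gamma_{Z_t}\Big]dt,
$$

with the coefficients evaluated at $y_t$. The Lipschitz conditions give

$$
\|\sigma(x)^{-1}\sigma(y_t)-I\|\le\varepsilon|Z|,\qquad\sqrt h\,\big|\sigma(x)^{-1}(b(y_t)-b(x))\big|\le\varepsilon^2|Z| .
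$$

For $|Z|\le13\sqrt d$ and small $c$, the logarithm is therefore at least

$$
2Z\cdot\xi-C\varepsilon d^{3/2}(1+|\xi|)\ \ge\ 2Z\cdot\xi-1-|\xi|. \tag{17}
$$

Since $\xi$ may be large, we shift the noise towards it. Put $\lambda=3\xi/\sqrt{1+|\xi|^2}$, and let $Z^*\sim N(\lambda,I)$. With probability at least $7/8$ we have both $|Z^*-\lambda|\le10\sqrt d$ and $(Z^*-\lambda)\cdot\xi\ge-2|\xi|$. As $\lambda\cdot\xi\ge3(|\xi|-1)$, on this event (17) gives $A(x,Z^*)\ge e^{-7}$.

Let $Y_x=x+\sqrt h\,\sigma(x)Z^*$. The density of $Z^*$ relative to $Z$ has second moment at most $e^9$. The Cauchy–Schwarz and Markov inequalities give, for $t>0$,

$$
\mathsf P\big(|f(Y_x)-f(x)|>t\big)\le\tfrac18+e^8\sqrt{D(x)}/t .
$$

Hence, with $t(x)=C\sqrt{D(x)}$,

$$
\mathsf P\big(|f(Y_x)-f(x)|>t(x)\big)\le\tfrac15. \tag{18}
$$

*Step 2: smoothing.* For a unit vector $e$ we have $|\partial_{\sigma e}\xi|\le\kappa L(1+|\xi|)$, and so $|\partial_{\sigma e}\lambda|\le5\kappa L$. The Fisher information of the Gaussian family $Y_x$ in the direction $\sigma e$ is thus

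$$
\big|h^{-1/2}e+\sigma^{-1}(\partial_{\sigma e}\sigma)\lambda+\partial_{\sigma e}\lambda\big|^2+\tfrac12\operatorname{tr}\Gamma_e^2\le C/h .
$$

It follows that $p(x,s)=\mathsf P(f(Y_x)>s)$ satisfies $|\sigma^{\mathsf T}\nabla_xp|\le Ch^{-1/2}$.

Let $\psi$ be $0$ on $[0,1/4]$, $1$ on $[3/4,1]$, and linear in between. Define the interquartile mean

$$
F(x)=\int_0^1\psi(p(x,s))\,ds,
$$

which is bounded and locally Lipschitz. By (18), $p(x,s)\ge4/5$ for $s<f(x)-t(x)$, and $p(x,s)\le1/5$ for $s>f(x)+t(x)$. For such $s$ the integrand is $1$ or $0$ respectively, and is locally constant in $x$. Thus, almost everywhere,

$$
|F-f|\le t(x),\qquad|\sigma^{\mathsf T}\nabla F|\le Ch^{-1/2}\,t(x).
$$

The function $F$ lies in the domain of $\mathcal D$. On $\mathbb R^d$ this follows by cutting off at radius $r\to\infty$: since $\sigma$ grows at most linearly, the cut-off has energy $O(\pi(|x|\ge r))$. By the spectral theorem,

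$$
\langle f,(I-P^h)f\rangle_\pi\le2\|f-F\|_{L^2(\pi)}^2+2h\mathcal D(F)\le C\int D\,d\pi,
$$

which is (16).

*Step 3: the rates.* By (16) the positive operator $Q_h$ has spectral gap at least $c(1-e^{-h/\tau})$, and this gives (i). For $t\ge h$ and $0\le f\le1$,

$$
\operatorname{Var}_\pi f-r(t)\le\langle f,(I-P^{2t})f\rangle_\pi\le\frac{2t}h\langle f,(I-P^h)f\rangle_\pi .
$$

Positivity also gives $\operatorname{Var}_\pi(Q_hf)\le\operatorname{Var}_\pi f-\langle f,(I-Q_h)f\rangle_\pi$. Hence

$$
\operatorname{Var}_\pi(Q_hf)-r(t)\le(1-ch/t)\big(\operatorname{Var}_\pi f-r(t)\big),
$$

and iteration gives (ii). □

**Example: Polynomial tails** On $\mathbb R^d$ let $\pi(x)\propto(\epsilon^2+|x|^2)^{-(r+d)/2}$, with $r,\epsilon>0$. Choose $\sigma=(\epsilon^2+|x|^2)^{1/2}I$, the multivariate form of a choice made for the $t$ distribution in [19]. Then $b(x)=-(r+d-2)x/2$ and $\kappa=1$. Theorem 6.1 applies with a step size independent of $\epsilon$, although $\inf\|\sigma\|=\epsilon$ and the Hessian of $\log\pi$ is of order $\epsilon^{-2}$ at the origin. □

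## 7 Choosing the diffusion and its discretization

The two sides can now be compared directly.

**Corollary 7.1** *Let $\delta$ be as in Theorem 3.1. Consider the diffusions on $\mathbb T^d$ satisfying the conditions of Theorem 6.1, with known bounds on $L$, $\tau$, $\kappa$ and $\Omega=\sup\log\pi-\inf\log\pi$.*

*(i) There is a $\delta$-sampler using $C(1+\kappa^2L^2d^3\tau)(1+\Omega)$ evaluations.*

*(ii) If $0\le\vartheta<1/3$, no $\delta$-sampler uses at most $\kappa^\vartheta$ times a polynomial in $d,L,\tau,\Omega$ evaluations on all of them.*

**Proof** For (i), start $Q_h$ from the uniform distribution and apply Theorem 6.1(i) with $M=e^\Omega$.

For (ii), take $k=1$ in Theorem 3.1, so that $\kappa\le d^C2^{3d}$. If $a\ge0$ and $\|\partial_i^2a\|\le\lambda_0$ for all $i$, then $a^{1/2}$ is Lipschitz with constant at most $d\sqrt{2\lambda_0}$ [20, Theorem 5.2.3]. So $L$, $\tau$ and $\Omega$ are all polynomial in $d$, while $c2^d/\log d$ evaluations are needed. □

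In one dimension, and for scalar noise in any dimension, $\kappa=1$. For Lipschitz coefficients it is then sound to choose a diffusion by its continuous-time rate and its Lipschitz constant, and to discretize afterwards. For matrix-valued noise these two quantities are not enough, and some further control of the noise, such as $\kappa$ or a geometric condition of the kind used in [15], is unavoidable. A rule which selects the step size by comparing runs, as proposed in [19, Section 8], is itself an algorithm in the sense of Section 2, and is subject to the same bounds.

Our hardness results are worst-case statements in growing dimension. They say nothing against any particular preconditioner used in practice. Theorem 6.1 requires reversibility, and gives $L^2$ rates rather than convergence uniform in the starting point. The best exponent of $\kappa$ in Corollary 7.1 lies between $1/3$ and $2$, and we have not determined it.
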